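\documentclass{article}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{mdef}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{q-1}}
\newcommand{\cqfd}{\hfill $\square$\medskip}

\begin{document}

\title{Brunn and Anderson Theorems for Spherical Caps,\\ and the Shape of Distance-based Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance-based depths on the unit sphere of~$\R^q$ can be multimodal, and their deepest points usually change with the distance. We ask which shape constraints on the distribution, short of rotational symmetry, prevent this. The answer rests on two geometric results. First, the measure of the intersection of a spherically convex set~$K$ with a cap is $1/(q-1)$-concave, jointly in the centre of the cap, taken in~$K$, and in its radius, taken at most~$\pi/2$. Second, Anderson's inequality holds for spherical caps of every radius. We deduce that, for a class of log-concave distributions, the chord distance depth has one local maximum and connected depth regions. We also deduce that, under central symmetry and convexity of the density contours, every monotone distance gives a depth that decreases along all geodesics leaving the centre. If convex contours are replaced with star-shaped ones, the arc length is, up to scale, the only rotation-invariant metric that always finds the centre.
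\end{abstract}

\section{Introduction}

Directional observations take their values on the sphere~$\Sph=\{x\in\R^q:\|x\|=1\}$. Since \cite{LiuSin1992}, depth functions have been used to rank such observations from the most central to the most outlying. For the ranking to deserve this interpretation, the depth should peak at the centre of a symmetric distribution and should decay as one moves away from its deepest point. These requirements were formalized by \cite{ZuoSer2000} in Euclidean spaces. Their spherical versions, together with the convexity of depth regions, are examined by \cite{NagLak2024}.

\cite{PPP2018} attached to any bounded distance~$d$ on the sphere the depth
$$
D_d(\theta,H)=d^{\sup}-E_H[d(\theta,W)],
$$
where~$W$ has distribution~$H$ and~$d^{\sup}$ is the supremum of~$d$. Their main examples are the arc distance depth (ADD) of Liu and Singh, the cosine distance depth (CDD) and the chord distance depth (ChDD). They proved that, for rotationally symmetric unimodal distributions, all strictly monotone distances give the same deepest point and the same ordering. They also observed that the ChDD can be multimodal, that depth regions can be disconnected, and that the convexity arguments of the Euclidean theory are not available.

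The selling point of these depths is their ability to adapt to distributions that are not rotationally symmetric. Yet, as far as we know, the existing results that identify the deepest point for general distances all assume this symmetry. This includes the results on generalized Fr\'echet means in \citet[Theorem~2]{McCHof2021} and \citet[Theorem~6.2]{Aveetal2024}. Without symmetry, uniqueness results such as those of \cite{Afs2011} use a small support and a loss that is a convex function of the arc length, which excludes the chord distance. This leads to the following question. \emph{Does convexity of the distribution, rather than of the distance, force distance-based depths to be unimodal and to agree on the centre?}

A distance-based depth is a mixture of probabilities of spherical caps, so the question is really about these probabilities. In~$\R^m$, the probability of a moving ball is controlled by the theorems of Brunn, \cite{Pre1973} and \cite{And1955}. Their proofs use the convexity of the set of pairs of points within a given distance of each other. On the sphere, this set is not convex: midpoints between points of two caps of equal radius can fall outside the cap of that radius centred halfway. For this reason, the Riemannian Pr\'ekopa--Leindler inequality of \cite{CMS2001} does not directly apply. Other consequences of Euclidean concavity have been carried to the sphere, a recent case being Gr\"unbaum's inequality \citep{Myretal2026}, but we are not aware of spherical versions of the three theorems above for caps.

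We prove such versions here. The idea is to project the sphere orthogonally onto a tangent space, where a moving cap can be compared with a moving Euclidean ball or ellipsoid. This answers the question in the affirmative, under the conditions given below, and we also show that convexity cannot be dropped.

Section~\ref{secdef} sets up the shape constraints. Section~\ref{secconc} contains the concavity theorem for caps and its consequences for depths, with no symmetry assumption. Section~\ref{secsym} turns to symmetric distributions, and gives the Anderson theorem and a characterization of the arc length. Section~\ref{secillu} presents examples and shows that the main restrictions are needed. Open problems are listed in Section~\ref{secfinal}, and all proofs are in the appendix.

\section{Caps, distances and shape constraints}
\label{secdef}

Throughout, $q\geq3$ and $m=q-1$. Distributions have a density with respect to the surface measure~$\sigma$, unless stated otherwise. We write $s(\theta,x)=\arccos(\theta'x)$ for the arc length, $C(\theta,r)=\{x:s(\theta,x)\leq r\}$ for a cap, and
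$$
N_H(\theta,r)=H(C(\theta,r)),
$$
which is continuous on~$\Sph\times[0,\pi]$.

A \emph{distance} will be a function $d(\theta,x)=\rho(s(\theta,x))$, where~$\rho$ is continuous on~$[0,\pi]$, vanishes at~$0$ and is positive elsewhere. It is \emph{(strictly) monotone} if~$\rho$ is non-decreasing (strictly increasing), and it is a \emph{metric} if it satisfies the triangle inequality. The ADD, CDD and ChDD correspond to $\rho(s)=s$, $1-\cos s$ and $2\sin(s/2)$; the first and third are metrics. The \emph{profile} of a monotone distance is $g=\rho(\pi)-\rho$, and
\begin{equation}
\label{mix}
D_d(\theta,H)=E_H[g(s(\theta,W))]=\int_0^\pi N_H(\theta,r)\,d\rho(r).
\end{equation}

A set~$K\subset\Sph$ is \emph{convex} if the cone $\{\lambda x:\lambda\geq0,x\in K\}$ is convex. For a unit vector~$v\perp\theta$, put $\theta_t=(\cos t)\theta+(\sin t)v$; the path $t\in[0,\pi]\mapsto\theta_t$ is a \emph{meridian} from~$\theta$. A function on~$K$ is \emph{concave} if it is concave in~$t$ along every arc $t\mapsto\theta_t$ contained in~$K$. Concavity on the product of~$K$ with an interval refers in the same way to the paths $\tau\mapsto(\theta_{a\tau},r+b\tau)$, $a,b\in\R$.

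\begin{mdef}[Conical log-concavity]
A distribution on~$\Sph$ is \emph{conically log-concave} if it has a density that is the restriction of a log-concave function $F:\R^q\to[0,\infty)$ such that $\lambda\mapsto F(\lambda x)$ is non-decreasing on~$(0,\infty)$ for every~$x$.
\end{mdef}

The support of such a distribution is convex, and the uniform distribution on any convex set of positive measure is an example. Taking for~$F$ a power of a concave, positively homogeneous function on a cone gives the $\sin^k$-concave densities used in spherical localization \citep[see, e.g.,][]{Mem2015}.

For the second definition, we view the sphere from far above~$\theta$ and from far below it. Let~$B_\theta$ be the open unit ball of the hyperplane~$\theta^\perp$. A density~$f$ gives rise to the two functions
$$
f^\pm_\theta(y)=f\big(\pm\sqrt{1-\|y\|^2}\,\theta+y\big),\qquad y\in B_\theta .
$$

\begin{mdef}[Symmetry and unimodality]
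\label{defuni}
Fix~$\theta_0\in\Sph$ and let $x^*=2(\theta_0'x)\theta_0-x$. A distribution is \emph{symmetric} about~$\theta_0$ if it has a density with $f(x^*)=f(x)$ for all~$x$. It is
\begin{itemize}
\item[(i)] \emph{star unimodal} about~$\theta_0$ if such an~$f$ can be chosen non-increasing along every meridian from~$\theta_0$, endpoints excluded;
\item[(ii)] \emph{convex unimodal} about~$\theta_0$ if such an~$f$ can be chosen so that $f^+_{\theta_0}\geq f^-_{\theta_0}$ and the sets $\{f^+_{\theta_0}>c\}$ and $\{f^-_{\theta_0}\leq c\}$ are convex in~$\theta_0^\perp$ for every~$c$.
\end{itemize}
\end{mdef}

The names follow the Euclidean terminology of \cite{DhaJoa1988}, and both notions include symmetry. Condition~(ii) implies~(i). It asks that the density contours look convex in both views. By Lemma~\ref{lemproj} in the appendix, it holds for any symmetric density that vanishes outside the hemisphere $\{\theta_0'x>0\}$ and has spherically convex upper level sets.

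\section{Concavity properties}
\label{secconc}

Our first result is the spherical counterpart of the theorems of Brunn and Pr\'ekopa.

\begin{thm}{\textbf{(Concavity of cap probabilities)}}
\label{thbrunn}
Let~$H$ be conically log-concave, with support~$K$. Then $\log N_H$ is concave on $K\times(0,\pi/2]$. If~$H$ is uniform on~$K$, then
$$
(\theta,r)\mapsto\sigma\big(K\cap C(\theta,r)\big)^{1/(q-1)}
$$
is concave on $K\times(0,\pi/2]$.
\end{thm}

The exponent is the Euclidean one, and no bound is put on the size of~$K$. Neither of the restrictions $\theta\in K$ and $r\leq\pi/2$ can be removed; see Section~\ref{secillu}.

Mixtures of log-concave functions need not be log-concave, so concavity in~$\theta$ alone would say little about~(\ref{mix}). Joint concavity in~$(\theta,r)$ is what allows us to pass to depths. We do so for supports of diameter at most~$\pi/2$, which covers all distributions on the positive orthant.

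\begin{thm}{\textbf{(Log-concavity and unimodality of the depth)}}
\label{thdepth}
Let~$\mathcal{H}$ be the class of conically log-concave distributions whose support has arc length diameter at most~$\pi/2$. Let~$d$ be a monotone distance with profile~$g$.
\begin{itemize}
\item[(i)] The depth $D_d(\cdot,H)$ is log-concave on the support of~$H$ for every $H\in\mathcal{H}$ if and only if~$g$ is log-concave on~$[0,\pi/2]$.
\item[(ii)] If this condition holds and~$d$ is strictly monotone, then every $H\in\mathcal{H}$ has a unique deepest point on~$\Sph$, and this point belongs to the support.
\item[(iii)] For the ADD, the CDD and the ChDD, and for every $H\in\mathcal{H}$, the deepest point is the only local maximum of the depth on~$\Sph$, and all depth regions $\{\theta:D_d(\theta,H)\geq\alpha\}$ are connected.
\end{itemize}
\end{thm}

Under the condition in~(i), the depth regions meet the support in convex sets. The three classical profiles, $\pi-s$, $2\cos^2(s/2)$ and $4\sin^2((\pi-s)/4)$, are log-concave. So are those of the metrics $\rho(s)=\min(s,c)$ and $\rho(s)=1-e^{-cs}$, $c>0$.

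The result is of interest when~$\rho$ is not convex on~$[0,\pi/2]$, since otherwise the depth is concave on the support for elementary reasons. For the chord distance, a small support is of no help by itself: the uniform distribution on two points has two deepest points, however close they are.

\section{Fisher consistency and monotonicity}
\label{secsym}

Under symmetry, all restrictions on the radius, on the position of~$\theta$ and on the size of the support disappear. The following result extends Theorem~3 of \cite{PPP2018} from rotational symmetry to central symmetry.

\begin{thm}{\textbf{(Anderson's theorem for caps)}}
\label{thand}
Let~$H$ be convex unimodal about~$\theta_0$, and let $t\mapsto\theta_t$ be any meridian from~$\theta_0$. Then
\begin{itemize}
\item[(i)] $t\mapsto N_H(\theta_t,r)$ is non-increasing on~$[0,\pi]$ for every~$r\in[0,\pi]$;
\item[(ii)] $t\mapsto D_d(\theta_t,H)$ is non-increasing on~$[0,\pi]$ for every monotone distance~$d$. It is strictly decreasing if~$d$ is strictly monotone and~$H$ is not uniform on~$\Sph$.
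\end{itemize}
\end{thm}

In the strict case, $\theta_0$ is the unique deepest point and~$-\theta_0$ is the unique point of minimal depth. By Theorem~8 of \cite{PPP2018}, the sample deepest points of all strictly monotone distances then converge almost surely to the same location~$\theta_0$. The distance can therefore be chosen for efficiency or robustness without changing the quantity being estimated.

A centre may also be singled out by other symmetries, such as those of an equilateral triangle. Theorem~\ref{thbrunn} yields the following analogue of a theorem of \cite{Mud1966}.

\begin{thm}{\textbf{(Fisher consistency under a group of symmetries)}}
\label{thgroup}
Let~$G$ be a closed group of orthogonal matrices whose common fixed vectors are exactly the multiples of~$\theta_0$. Assume that~$H$ has a $G$-invariant density~$f$ that vanishes outside $\{\theta_0'x>0\}$, and that $\{f>c\}$ is convex for every~$c>0$. Then $N_H(\theta,r)\leq N_H(\theta_0,r)$ for all~$\theta$ and~$r$. Hence~$\theta_0$ is a deepest point for every monotone distance, and it is the only one if the distance is strictly monotone.
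\end{thm}

It remains to see what survives when the assumptions of Theorem~\ref{thand} are weakened.

\begin{thm}{\textbf{(Characterizations of the arc and cosine distances)}}
\label{thchar}
Let~$d$ be a distance, not necessarily monotone.
\begin{itemize}
\item[(i)] Suppose that~$\theta_0$ is a deepest point of every distribution that is star unimodal about~$\theta_0$. Then $\rho(s)+\rho(\pi-s)=\rho(\pi)$ for all~$s$. If, in addition, $d$ is a metric, then it is a multiple of the arc length.
\item[(ii)] For every distribution that is star unimodal about~$\theta_0$, the ADD is non-increasing along all meridians from~$\theta_0$.
\item[(iii)] Every distribution that is symmetric about~$\theta_0$ has~$\theta_0$ or~$-\theta_0$ as a deepest point if and only if~$d$ is a multiple of the cosine distance.
\end{itemize}
\end{thm}

The identity in~(i) is the anti-symmetry condition from Theorem~5 of \cite{PPP2018}, which thus turns out to be necessary for Fisher consistency. Among monotone metrics, the picture is complete. All of them find the centre under convex unimodality, only the arc length always does so under star unimodality, and none always finds the axis under symmetry alone.

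\section{Illustrations}
\label{secillu}

We first give two families of distributions to which the results apply. Write $\bar x=x-(\theta_0'x)\theta_0$ and consider the densities
$$
f(x)\propto\exp\{\kappa\,\theta_0'x+\psi(\bar x)\},
$$
where~$\kappa>0$ and~$\psi$ is an even $C^2$ function whose Hessian has eigenvalues in~$[-\kappa,\kappa]$. The Hessian of $y\mapsto\sqrt{1-\|y\|^2}$ has eigenvalues at most~$-1$. Hence $\log f^+_{\theta_0}$ is concave, $\log f^-_{\theta_0}$ is convex, and Theorem~\ref{thand} applies. These densities need not have any mirror symmetry. For~$q=3$ and $\psi(y)=\beta(y_1^2-y_2^2)$, one obtains the distributions of \cite{Ken1982} with $2|\beta|\leq\kappa$, which is their range of unimodality.

On the positive orthant, the densities proportional to $\exp(\mu'x)\prod_jx_j^{\gamma_j}$, with all $\mu_j,\gamma_j\geq0$, belong to the class~$\mathcal{H}$ of Theorem~\ref{thdepth}. They include truncated von Mises--Fisher distributions and the componentwise square roots of Dirichlet vectors with parameters at least~$1/2$.

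We next show that the restrictions in Section~\ref{secconc} are needed. Let~$H$ be uniform on a spherical simplex~$K$. For $r<\pi/2$, the set where $N_H(\cdot,r)>0$ is the open $r$-neighbourhood of~$K$. Opposite each facet, this set is bounded by a piece of a small sphere that curves away from~$K$, so it is not convex. Thus $N_H(\cdot,r)$ need not be log-concave once~$\theta$ leaves~$K$.

For $\pi/2<r<\pi$, let~$K$ be a thin simplex with a vertex~$p$ at which all angles are acute, and with interior points at distance~$r$ from~$p$. If $\theta\in K$ and $s(\theta,p)=r$, the spherical law of cosines gives $\theta'x\geq\cos r\cos s(p,x)\geq\cos r$ for all~$x\in K$, so that $N_H(\theta,r)=1$. The midpoint of two such points is at distance more than~$r$ from~$p$, and there $N_H(\cdot,r)<1$. The diameter of~$K$ can be arbitrarily close to~$r$. Using the log-concave profiles $(\pi-s)^{1/k}e^{-k\max(s-r,0)}$ with~$k$ large, one sees that the bound~$\pi/2$ is also sharp in Theorem~\ref{thdepth}(i).

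Finally, here is an explicit instance of Theorem~\ref{thchar}(i) for the ChDD. Fix a unit vector~$v\perp\theta_0$, and let $W=(\cos S)\theta_0+(\sin S)V$, with~$V$ a unit vector orthogonal to~$\theta_0$, be uniform on the ``bow tie'' $\{S\leq a,\ |v'V|\geq1-\eta\}$, where $0<a<\pi/2$. This distribution is star unimodal. Along the meridian with direction~$v$, the ChDD has zero derivative at~$\theta_0$ and second derivative
$$
\tfrac12E[\sin(S/2)]\,E[(v'V)^2]-E[\cos(S/2)\cot S]\,E[1-(v'V)^2].
$$
This is positive for small~$\eta$, so~$\theta_0$ is not even a local maximum.

\section{Discussion}
\label{secfinal}

Convexity arguments can be used for distance-based directional depths, provided that convexity is required of the distribution. The sign of the curvature matters here. In hyperbolic space, the convex hull of two distant balls of radius~$r$ is centrally symmetric and narrower in the middle than at its ends. It contains those two balls but not the ball of radius~$r$ about its centre, so the analogues of Theorems~\ref{thbrunn} and~\ref{thand} both fail.

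Three questions are left open. Our proofs use that the boundary of a cap lies in an affine hyperplane, and we do not know whether Theorem~\ref{thand} remains true when the cap is replaced with a second centrally symmetric convex set. The diameter bound in Theorem~\ref{thdepth} is sharp for general profiles, but it might be unnecessary for the ChDD. Finally, it would be useful for applications to have similar results on Grassmann and Stiefel manifolds.

\appendix
\section*{Appendix}

We use four classical results; see \cite{Gar2002} for the first two and \cite{Gro1996} for the last.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem.} Marginals of a log-concave function on a Euclidean space are log-concave.
\item \emph{Brunn's theorem.} For a bounded convex set in $\R^m\times\R$, the $m$th root of the volume of the section at height~$\tau$ is concave on the interval where the section is non-empty.
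\item \emph{Equality in the Pr\'ekopa--Leindler inequality} \citep{Dub1977}. Let $h_0,h_1,h\geq0$ be functions on~$\R$ with the same finite positive integral, such that $h((z_0+z_1)/2)^2\geq h_0(z_0)h_1(z_1)$ for all~$z_0,z_1$. Then~$h_1$ is almost everywhere equal to a translate of~$h_0$.
\item \emph{The Funk--Hecke formula.} Let $\delta=\rho\circ\arccos$. For every spherical harmonic~$Y$ of degree~$k$, one has $\int\delta(\theta'x)Y(x)\,d\sigma(x)=\lambda_kY(\theta)$, where~$\lambda_k$ is a non-zero constant times the $k$th Gegenbauer coefficient of~$\delta$.
\end{itemize}
In polar coordinates about~$\theta$, we write $x=(\cos s)\theta+(\sin s)u$, where~$u$ ranges over the unit sphere~$U$ of~$\theta^\perp$. Then $d\sigma=\sin^{m-1}s\,ds\,du$. When a direction~$v\in U$ has been fixed, $u_1$ stands for~$u'v$.

\begin{lem}
\label{lemproj}
Let~$f$ be a conically log-concave density and let $f(\theta)>0$. Then~$f^+_\theta$ is bounded and log-concave on~$B_\theta$.
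\end{lem}

\noindent\emph{Proof of Lemma~\ref{lemproj}.}
For $x\in\R^q$, $\lambda>0$ and $0<\varepsilon<\min(\lambda,1)$,
$$
F(x+\lambda\theta)\geq F\Big(\frac{x}{1-\varepsilon}\Big)^{1-\varepsilon}F\Big(\frac{\lambda\theta}{\varepsilon}\Big)^{\varepsilon}\geq F(x)^{1-\varepsilon}F(\theta)^\varepsilon .
$$
Letting $\varepsilon\to0$ shows that~$F$ is non-decreasing in the direction~$\theta$. Since~$F$ is log-concave and $y\mapsto\sqrt{1-\|y\|^2}$ is concave, $f^+_\theta$ is log-concave. It is bounded because a finite log-concave function on~$\R^q$ is bounded on bounded sets.
\cqfd

\noindent\emph{Proof of Theorem~\ref{thbrunn}.}
Let $\Phi(z)=\log z$ in the general case and $\Phi(z)=z^{1/m}$ in the uniform case. Fix~$\theta$ in the interior of~$K$, where~$f$ is positive. Fix also $r\in(0,\pi/2)$, $v\in U$ and $a,b\in\R$, and put $N(\tau)=N_H(\theta_{a\tau},r+b\tau)$. We will show that
\begin{equation}
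\label{schwarz}
\limsup_{\tau\to0}\frac{\Phi(N(\tau))+\Phi(N(-\tau))-2\Phi(N(0))}{\tau^2}\leq0 .
\end{equation}
This suffices. Indeed, a continuous function that satisfies such an inequality at every point of an interval is concave: after subtracting $\varepsilon\tau^2$ and any affine function, it has no interior minimum. So $\Phi(N_H)$ is concave on the interior of $K\times(0,\pi/2]$, and by continuity on the whole set.

\emph{Step 1: a Euclidean ball.} Let~$Q_\tau$ be the ball of~$\theta^\perp$ with centre $(a\tau\cos r)v$ and radius $\sin r+b\tau\cos r$. For small~$\tau$ it lies in~$B_\theta$, and we put
$$
M(\tau)=\frac1{\cos r}\int_{Q_\tau}f^+_\theta(y)\,dy .
$$
The set $\{(y,\tau):y\in Q_\tau\}$ is convex. By Lemma~\ref{lemproj} and the theorem of Pr\'ekopa, or that of Brunn in the uniform case, $\Phi(M)$ is concave near~$0$.

\emph{Step 2: the two boundaries.} For small~$\tau$, the cap $C(\theta_{a\tau},r+b\tau)$ extends in the direction~$u$ from~$\theta$ up to the solution~$s$, close to~$r$, of
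$$
\cos s\cos(a\tau)+u_1\sin s\sin(a\tau)=\cos(r+b\tau).
$$
Taylor's formula gives $s=r+\Delta+O(\tau^3)$, uniformly in~$u$, where
\begin{equation}
\label{delta}
\Delta=(b+au_1)\tau-\tfrac12a^2(1-u_1^2)(\cot r)\,\tau^2 .
\end{equation}
The ball~$Q_\tau$ extends in the direction~$u$ from the origin up to the distance
$$
au_1\tau\cos r+\sqrt{(\sin r+b\tau\cos r)^2-a^2\tau^2(1-u_1^2)\cos^2r}=\sin r+\Delta\cos r+O(\tau^3),
$$
with the same~$\Delta$.

\emph{Step 3: comparison of~$N$ and~$M$.} Let
$$
\phi_u(s)=f^+_\theta((\sin s)u)\sin^{m-1}s,\qquad w(s)=\frac{\cos s}{\cos r},\qquad \tilde s=\arcsin(\sin r+\Delta\cos r).
$$
Substitute $y=(\sin s)u$ in the definition of~$M$. Since $w\geq1$ on~$[0,r]$,
$$
c:=M(0)-N(0)=\int_U\int_0^r\phi_u(w-1)\,ds\,du\geq0 .
$$
Since~$f^+_\theta$ is bounded, Step~2 also gives
$$
N(\tau)-M(\tau)+c=\int_UR_u(\tau)\,du+O(\tau^3),\qquad
R_u(\tau)=\int_r^{r+\Delta}\phi_u\,ds-\int_r^{\tilde s}\phi_uw\,ds .
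$$
Now $\int_r^{\tilde s}w\,ds=\Delta$. Hence, for any constant~$\ell$,
$$
R_u(\tau)=\int_r^{r+\Delta}(\phi_u-\ell)(1-w)\,ds-\int_{r+\Delta}^{\tilde s}(\phi_u-\ell)w\,ds .
$$
The first interval has length~$O(\tau)$, and $1-w=O(\tau)$ on it. The second has length~$O(\tau^2)$. Both lie on the side of~$r$ given by the sign of~$\Delta$. Take for~$\ell$ the limit of~$\phi_u$ at~$r$ from that side. This limit exists because a bounded log-concave function on an interval is unimodal. It follows that $R_u(\tau)/\tau^2$ is uniformly bounded and tends to zero for each~$u$. By dominated convergence,
\begin{equation}
\label{osc}
N(\tau)=M(\tau)-c+o(\tau^2).
\end{equation}

\emph{Step 4: conclusion.} Where it is defined, the function $z\mapsto\Phi(\Phi^{-1}(z)-c)$ has derivative $(\xi/(\xi-c))^p$, with $\xi=\Phi^{-1}(z)$ and $p=1$ or $p=1-1/m$. Since $c\geq0$, this function is increasing and concave. As $M(0)-c=N(0)>0$, Step~1 shows that $\Phi(M-c)$ is concave near~$0$. By~(\ref{osc}), it differs from~$\Phi(N)$ by~$o(\tau^2)$, which proves~(\ref{schwarz}).
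\cqfd

The next proof uses a standard reflection argument. If~$K$ is closed and convex and $\theta\notin K$, there is a unit vector~$\nu$ with $\nu'\theta>0\geq\nu'x$ for all~$x\in K$. The mirror image $\hat\theta=\theta-2(\nu'\theta)\nu$ then satisfies
\begin{equation}
\label{mirror}
\hat\theta'x\geq\theta'x\ \text{ on }K,\quad\text{with strict inequality in the interior of }K.
\end{equation}

\noindent\emph{Proof of Theorem~\ref{thdepth}.}
(i) Let~$g$ be log-concave on~$[0,\pi/2]$. For $z>0$, put
$$
r(z)=\max\{s\in[0,\pi/2]:g(s)\geq g(0)e^{-z}\}.
$$
This function is positive and concave. If~$\theta$ belongs to the support~$K$ of~$H\in\mathcal{H}$, then $s(\theta,W)\leq\pi/2$ almost surely, so that
$$
D_d(\theta,H)=g(0)\int_0^\infty h_\theta(z)\,dz,\qquad h_\theta(z)=N_H(\theta,r(z))\,e^{-z}.
$$
By Theorem~\ref{thbrunn} and the monotonicity of~$N_H$ in~$r$, the function $(t,z)\mapsto h_{\theta_t}(z)$ is log-concave along any arc in~$K$. Pr\'ekopa's theorem gives the claim.

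Conversely, let $e_1,\ldots,e_q$ be the canonical basis and let~$H_\kappa\in\mathcal{H}$ have density proportional to $\exp(\kappa e_1'x)$ on the positive orthant. As $\kappa\to\infty$, the depth at $(\cos t)e_1+(\sin t)e_2$ tends to~$g(t)$ for $t\in[0,\pi/2]$. Pointwise limits preserve log-concavity.

(ii) By~(\ref{mirror}), all deepest points lie in~$K$. If there were two, then by~(i) the arc joining them would consist of deepest points. Let $\theta,\tilde\theta$ be any two points of this arc. Apply Dubuc's result to~$h_\theta$, $h_{\tilde\theta}$ and the function attached to their midpoint, all extended by zero to $z\leq0$. It shows that~$h_{\tilde\theta}$ is a translate of~$h_\theta$. Both functions are continuous and positive exactly on~$(0,\infty)$, so they are equal. Since $r(\cdot)$ maps onto~$(0,\pi/2]$, the variables $\theta'W$ and~$\tilde\theta'W$ have the same distribution. Thus $\theta'E_H[W]$ is constant on an arc of a great circle, and so vanishes on it. This is impossible, because $\theta'W>0$ almost surely for~$\theta\in K$.

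(iii) For the three distances, $\rho$ is~$C^1$ on~$[0,\pi]$, has a positive derivative~$\dot\rho$ on~$(0,\pi)$, and is concave on~$[\pi/2,\pi]$. Let~$K^\circ$ be the interior of~$K$. We distinguish three positions of~$\theta$.

If neither~$\theta$ nor~$-\theta$ is in~$K^\circ$, the line~$\R\theta$ misses the open convex cone generated by~$K^\circ$. Hence there is a unit vector $v\perp\theta$ with $v'x>0$ on~$K^\circ$. With $S=s(\theta,W)$, the derivative of $D_d(\theta_t,H)$ at~$t=0$ is $E_H[\dot\rho(S)\,v'W/\sin S]>0$. So~$\theta$ is not a local maximum.

Next, along any great circle one can write $\theta_t'x=\lambda\cos(t-\alpha)$, with $0<\lambda<1$ for almost every~$x$. Then
\begin{equation}
\label{gamma}
\frac{d}{dt}\,s(\theta_t,x)=\Gamma(\sin(t-\alpha)),\qquad\Gamma(z)=\frac{\lambda z}{\sqrt{1-\lambda^2+\lambda^2z^2}},
\end{equation}
and~$\Gamma$ is odd and strictly increasing. For $\theta_t\in-K^\circ$ and $x\in K^\circ$ we have $\theta_t'x<0$. So $s(\theta_t,x)$ exceeds~$\pi/2$ and, for almost every~$x$, is strictly concave in~$t$. The depth is therefore strictly convex on~$-K^\circ$ and has no local maximum there.

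Finally, by~(i), a local maximum in~$K^\circ$ maximizes the depth over~$K$. By~(ii), it is the deepest point.

Each component of an open set $\{D_d>\beta\}$ contains a local maximum, so these sets are connected. The region $\{D_d\geq\alpha\}$ is the intersection of their closures over $\beta<\alpha$. As a nested intersection of compact connected sets, it is connected.
\cqfd

The following lemma is the infinitesimal form of Anderson's theorem for Euclidean balls.

\begin{lem}
\label{lemand}
Let~$L\subset\theta_0^\perp$ be closed and convex, with $L=-L$. Then, for $v\in U$ and $\gamma\in\R$,
$$
\gamma\int_Uu_1\,1_L(u+\gamma v)\,du\leq0 .
$$
\end{lem}

\noindent\emph{Proof of Lemma~\ref{lemand}.}
We may assume that~$L$ is non-empty. The function $h_k=\exp\{-k\,{\rm dist}(\cdot,L)\}$ is continuous, even and log-concave. Its integral over the unit ball centred at~$\gamma v$ is an even function of~$\gamma$, which is log-concave by Pr\'ekopa's theorem. Its derivative, $\int_Uu_1h_k(u+\gamma v)\,du$, is therefore non-positive for $\gamma>0$ and non-negative for $\gamma<0$. As $k\to\infty$, $h_k$ decreases to~$1_L$ at every point.
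\cqfd

\noindent\emph{Proof of Theorem~\ref{thand}.}
(i) Fix~$c>0$. Let~$L_+$ and~$L_-$ be the closures of $\{f^+_{\theta_0}>c\}$ and $\{f^-_{\theta_0}\leq c\}$. They are convex and symmetric. They cover the closed unit ball of~$\theta_0^\perp$ because $f^+_{\theta_0}\geq f^-_{\theta_0}$. With $\bar x=x-(\theta_0'x)\theta_0$, define
$$
A=\{x\in\Sph:\theta_0'x>0,\ \bar x\in L_+\}\cup\{x\in\Sph:\theta_0'x\leq0,\ \bar x\notin L_-\}.
$$
The boundary of a convex set is negligible, so~$A$ differs from $\{f>c\}$ by a null set. After integration over~$c$, it is thus enough to show that $t\mapsto\sigma(A\cap C(\theta_t,r))$ is non-increasing. By continuity, we may assume that $r\notin\{0,\pi/2,\pi\}$. The covering property gives, for every~$x\in\Sph$,
\begin{align}
1_A(x)&\leq1_{L_+}(\bar x),\quad\text{with equality if }\theta_0'x>0,\label{up}\\
1-1_A(x)&\leq1_{L_-}(\bar x),\quad\text{with equality if }\theta_0'x\leq0.\label{down}
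\end{align}

Let~$v$ be the direction of the meridian and $\dot\theta_t=-(\sin t)\theta_0+(\cos t)v$. The boundary of $C(\theta_t,r)$ is parametrized by the unit sphere~$U$ of~$\theta_0^\perp$ through
$$
x(t,u)=(\cos r)\theta_t+(\sin r)(u_1\dot\theta_t+u-u_1v).
$$
By~(\ref{delta}) with $a=1$ and $b=0$, the outward normal velocity of the boundary at this point is~$u_1$. Hence, for continuous~$\varphi$ and $t_1<t_2$,
$$
\int_{C(\theta_{t_2},r)}\varphi\,d\sigma-\int_{C(\theta_{t_1},r)}\varphi\,d\sigma=\sin^{m-1}r\int_{t_1}^{t_2}\!\int_Uu_1\,\varphi(x(t,u))\,du\,dt .
$$
Both sides are integrals of~$\varphi$ against finite signed measures, so the identity also holds for $\varphi=1_A$. It remains to prove that
$$
I(t):=\int_Uu_1\,1_A(x(t,u))\,du\leq0\qquad\text{for }t\in(0,\pi),\ t\neq\pi/2 .
$$
For $x=x(t,u)$, a direct computation gives
$$
\theta_0'x=\cos r\cos t-u_1\sin r\sin t,\qquad\bar x=T(u+\gamma v),\qquad\gamma=\cot r\tan t,
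$$
where~$T$ is the invertible linear map of~$\theta_0^\perp$ that multiplies~$v$ by $\sin r\cos t$ and the vectors orthogonal to~$v$ by~$\sin r$. Note that~$\gamma$ has the sign of $\cos r\cos t$.

Suppose that $\gamma>0$. Then $\theta_0'x>0$ whenever $u_1\leq0$. By~(\ref{up}), $u_11_A(x)\leq u_11_{L_+}(\bar x)$ for every~$u$. Lemma~\ref{lemand} with $L=T^{-1}L_+$ gives $I(t)\leq0$.

Suppose that $\gamma<0$. Then $\theta_0'x<0$ whenever $u_1\geq0$. By~(\ref{down}), $u_1(1-1_A(x))\geq u_11_{L_-}(\bar x)$ for every~$u$. Since $\int_Uu_1\,du=0$, Lemma~\ref{lemand} with $L=T^{-1}L_-$ gives $-I(t)\geq0$.

(ii) The first claim follows from~(\ref{mix}). Let~$d$ be strictly monotone and suppose that $D_d(\theta_{t_1},H)=D_d(\theta_{t_2},H)$ with $t_1<t_2$. By~(i), (\ref{mix}) and continuity, $N_H(\theta_{t_1},r)=N_H(\theta_{t_2},r)$ for all~$r$. Hence $\theta_{t_1}'E_H[W]=\theta_{t_2}'E_H[W]$. By symmetry,
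$$
E_H[W]=\Big(\int_{B_{\theta_0}}(f^+_{\theta_0}-f^-_{\theta_0})\,dy\Big)\theta_0 ,
$$
and it follows that $f^+_{\theta_0}=f^-_{\theta_0}$ almost everywhere. For each~$c$, the set $L_+\cap L_-$ is then negligible. A symmetric convex set of positive volume contains a neighbourhood of the origin, so one of $L_+,L_-$ is negligible. Each set $\{f>c\}$ thus has measure zero or full measure, and~$H$ is uniform.
\cqfd

\noindent\emph{Proof of Theorem~\ref{thgroup}.}
As in \cite{Mud1966}, we average over the group. For the Haar probability measure of~$G$,
\begin{equation}
\label{haar}
\int_GOx\,dO=(\theta_0'x)\theta_0 .
\end{equation}
Fix $c>0$ and $R<\pi/2$, and let~$K$ be the closure of $\{f>c\}\cap C(\theta_0,R)$. It is enough to show that~$\theta_0$ maximizes $\theta\mapsto\sigma(K\cap C(\theta,r))$, since one can then let $R\to\pi/2$ and integrate over~$c$. This is obvious unless $\sigma(K)>0$ and $0<r<\pi/2$, which we assume.

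The set~$K$ is convex and $G$-invariant. Applying~(\ref{haar}) to an interior point shows that~$\theta_0$ is interior to~$K$. Among all maximizers on~$\Sph$, choose one that is closest to~$\theta_0$. It belongs to~$K$, since otherwise~(\ref{mirror}) would provide a strictly closer maximizer. The maximizers that lie in~$K$ thus form a non-empty closed $G$-invariant set, which is convex by Theorem~\ref{thbrunn}. By~(\ref{haar}), this set contains~$\theta_0$.

By~(\ref{mix}), $\theta_0$ is a deepest point. If~$d$ is strictly monotone and~$\theta$ is another one, then $N_H(\theta,\cdot)=N_H(\theta_0,\cdot)$, so that $\theta'E_H[W]=\theta_0'E_H[W]$. Since $E_H[W]$ is a positive multiple of~$\theta_0$, we obtain $\theta=\theta_0$.
\cqfd

\noindent\emph{Proof of Theorem~\ref{thchar}.}
Fix orthonormal vectors $v,\tilde v\in\theta_0^\perp$ and let $Y_k(x)={\rm Re}\,(v'x+i\,\tilde v'x)^k$. This is a spherical harmonic of degree~$k$, with $|Y_k|\leq1$ on~$\Sph$. We use polar coordinates $(s,u)$ about~$\theta_0$.

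(i) Let $k\geq2$ be even. The two densities proportional to $1\pm Y_k(u)$ are symmetric and constant along meridians, hence star unimodal. Therefore
$$
\Psi(\theta)=\int\delta(\theta'x)\,Y_k(u(x))\,d\sigma(x)
$$
has both a global minimum and a global maximum at~$\theta_0$, and is constant. Integrating it against $Y_k(\theta)$ and using the Funk--Hecke formula gives
$$
0=\lambda_k\int Y_k(x)Y_k(u(x))\,d\sigma(x)=\lambda_k\int(\sin s)^k\,Y_k(u)^2\,d\sigma .
$$
So $\lambda_k=0$ for all even $k\geq2$, and the even part of~$\delta$ is constant. This is the identity $\rho(s)+\rho(\pi-s)=\rho(\pi)$.

Now let $0<\varepsilon<a\leq\pi/2$ and put
$$
\omega(s)=\sin(\min(s,\varepsilon))\,1_{\{s\leq a\}}=\int_0^\varepsilon1_{\{b<s\leq a\}}\cos b\,db .
$$
Since $m\geq2$, the function $\omega(s)/\sin^{m-1}s$ is non-increasing on~$(0,\pi)$. For any even probability density~$\chi$ on~$U$, the density proportional to $\chi(u)\omega(s)/\sin^{m-1}s$ is thus star unimodal. Compare its depths at~$\theta_0$ and at~$\theta_t$, in the direction~$v$, and let~$\chi$ concentrate at~$\pm v$. With~$\rho$ extended as an even function, we obtain, for $0<t<\pi/2$,
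\begin{equation}
\label{needle}
\int_{-a}^a\{\rho(s-t)-\rho(s)\}\,\omega(|s|)\,ds\geq0 .
\end{equation}
The functions $\rho_t(b)=t^{-2}\int_{-t}^t(t-|\tau|)\rho(b+\tau)\,d\tau$ are non-negative and~$C^1$, and they converge to~$\rho$ uniformly on~$[0,\pi/2]$ as $t\to0$. Their derivatives satisfy
$$
\int_{-b}^b\{\rho(s-t)-\rho(s)\}\,ds=\int_0^t\{\rho(b+\tau)-\rho(b-\tau)\}\,d\tau=t^2\dot\rho_t(b).
$$
Hence~(\ref{needle}) and an integration by parts give
$$
\dot\rho_t(a)\sin\varepsilon\geq\int_0^\varepsilon\dot\rho_t(b)\cos b\,db\geq\rho_t(\varepsilon)\cos\varepsilon-\rho_t(0).
$$
Integrating with respect to~$a$ and letting $t\to0$ yields
$$
\rho(a)-\rho(\varepsilon)\geq(a-\varepsilon)\,\rho(\varepsilon)\cot\varepsilon .
$$
It follows that $\ell=\limsup_{\varepsilon\to0}\rho(\varepsilon)/\varepsilon$ is finite and that $\rho(a)\geq\ell a$ on~$[0,\pi/2]$. If~$d$ is a metric, then $\rho(a)\leq j\rho(a/j)$ for every integer~$j\geq1$, so that $\rho(a)\leq\ell a$. Thus $\rho(a)=\ell a$ on~$[0,\pi/2]$. The identity $\rho(s)+\rho(\pi-s)=2\rho(\pi/2)$ extends this to~$[0,\pi]$.

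(ii) Since $s(\theta,-x)=\pi-s(\theta,x)$, the symmetry of~$f$ shows that, up to an additive constant, $E_H[s(\theta_t,W)]$ equals
$$
\frac12\int_{\{\theta_0'x>0\}}\{f(x)-f(-x)\}\{s(\theta_t,x)+s(\theta_t,x^*)\}\,d\sigma(x).
$$
The first factor is non-negative, because $f(-x)=f(-x^*)$ and~$-x^*$ lies beyond~$x$ on the same meridian. Write $\theta_t'x=\lambda\cos(t-\alpha)$ with $|\alpha|<\pi/2$, so that $\theta_t'x^*=\lambda\cos(t+\alpha)$. By~(\ref{gamma}), for almost every~$x$ the second factor has derivative $\Gamma(\sin(t-\alpha))+\Gamma(\sin(t+\alpha))$. Since~$\Gamma$ is odd and strictly increasing, this has the sign of
$$
\sin(t-\alpha)+\sin(t+\alpha)=2\sin t\cos\alpha\geq0 .
$$

(iii) The CDD equals $1+\theta'E_H[W]$, and $E_H[W]$ is a multiple of~$\theta_0$ under symmetry. This proves sufficiency. Conversely, for $k\geq2$, let $Y=Y_k$ if~$k$ is even and $Y(x)=(\theta_0'x)Y_{k-1}(x)$ if~$k$ is odd. This spherical harmonic of degree~$k$ satisfies $Y(x^*)=Y(x)$, vanishes at~$\pm\theta_0$ and takes both signs. For the density proportional to~$1+Y$, the depth is a constant minus a positive multiple of~$\lambda_kY$. It can be maximal at~$\theta_0$ or~$-\theta_0$ only if $\lambda_k=0$. Hence~$\delta$ is affine, and $\delta(1)=0$ makes it a multiple of $t\mapsto1-t$.
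\cqfd

\end{document}
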